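# Minimax Kernel Tests for Privacy Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many samples are needed to refute a privacy claim when the density ratio of the two output distributions is modelled in a reproducing kernel Hilbert space. A claim may be any trade-off curve, that is, a simultaneous bound on all $f$-divergences. The answer is one formula in the effective dimension of the kernel and the local curvature of the claim. It holds for every non-degenerate claim and every bounded kernel satisfying a mild richness condition. A single sequential test attains it without knowing the size or location of the violation, and controls its level with no assumption on the mechanism. The formula shows that Gaussian differential privacy is polynomially cheaper to audit than $(\varepsilon,\delta)$-differential privacy. With $K$ possible outputs, a violation of size $\rho$ costs $K\rho^{-3/2}+\rho^{-2}$ samples rather than $K\rho^{-2}$. When the Sobolev smoothness is at least the dimension, it is detected at the parametric rate. A reweighted kernel ridge regression achieves these rates in polynomial time.

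## 1 Introduction

Privacy auditing and the evaluation of machine unlearning are two-sample problems with a tolerance. The two distributions $P$ and $Q$ may differ, but only as much as a stated guarantee permits. Each sample can cost a full training run, so the main question is how many are needed.

Ribero, Schrab and Gretton (2026) construct $f$-divergence tests from a kernel estimate of the density ratio, and apply the Hockey-Stick test to both tasks. Their work leaves three difficulties. Permutation guarantees the level when $P=Q$, whereas a correct private mechanism usually has $P\ne Q$. The power guarantee needs at least $\rho^{-6}$ samples for a separation $\rho$, and has no accompanying lower bound. Finally, the Hockey-Stick analysis assumes that the estimated ratio does not concentrate near the threshold, which cannot be taken for granted in a faulty mechanism.

**Contributions.** We solve the minimax problem, up to logarithms, for an arbitrary claimed curve. Suppose that the relative density ratio has RKHS norm at most $R$, and that the claim is exceeded by $\rho$ at some privacy level. The number of samples that is necessary and sufficient is

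$$\bar n=\frac{1+\mathcal N(w^2/R^2)}{\rho\,w}+\frac{v}{\rho^2}.\tag{1}$$

Here $\mathcal N$ is the effective dimension of the kernel, $v$ is the absolute slope of the claimed profile, and $w$ is the step size at which its second difference equals $\rho$.

The upper bound (Theorem 3.2) is attained by a sequential test that is valid for all distributions (Theorem 3.1). Its main ingredient is that no margin assumption is needed. Whenever a claim is violated, it is also violated at a nearby threshold where the true ratio satisfies a margin condition, on a scale fixed by the claim (Lemma 2.1). The matching lower bound (Theorem 3.3) embeds a hard problem in every non-degenerate claim.

For $(\varepsilon,\delta)$-differential privacy (DP) we have $w\asymp\rho$, and for Gaussian DP we have $w\asymp\sqrt\rho$. Converting a Gaussian guarantee to an $(\varepsilon,\delta)$ guarantee before auditing it therefore loses a polynomial factor, whichever test is used (Corollary 4.1). For both types of claim we give an optimal polynomial-time test (Theorem 5.1).

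**Related Work.** The closest work is that of Shi, Wang and Ma (2026). They test arbitrary trade-off curves when the likelihood-ratio level sets lie in, or are approximated by, a VC class, and they prove matching lower bounds for monotone likelihood ratios. On $K$ outputs, their guarantee at an interior point of the curve is of order $K\rho^{-2}$, whatever the curvature. Other auditors learn a rejection region and certify it on fresh data (Bichsel et al., 2021; Askin et al., 2025; Koskela, 2026), or proceed sequentially (González et al., 2025; Kutta et al., 2026).

Minimax theory is available for particular piecewise linear claims. For $P=Q$, see Ingster (1987), Chan et al. (2014) and Hagrass et al. (2024). For a bound on total variation, see Canonne et al. (2022) and Kania et al. (2025). For testing and estimating $(\varepsilon,\delta)$-DP on finite spaces, see Gilbert and McMillan (2018) and Liu and Oh (2019). Our exponents for a single Hockey-Stick constraint agree with this literature and with positivity testing (Juditsky and Nemirovski, 2002). What is new is the dependence on the claim, and in particular the faster optimal rates for curved claims.

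Our proofs use several established ideas. We test by betting (Shekhar and Ramdas, 2023). Fast classification under a margin condition goes back to Mammen and Tsybakov (1999), and its analysis through Gibbs posteriors to work such as Catoni (2007). That classification errors are small on average over thresholds underlies the integral representation of proper losses (Reid and Williamson, 2011). Inverse-margin weights appear in Chandrasekaran et al. (2024). The lower bound uses moment matching (Lepski et al., 1999; Wu and Yang, 2019).

Section 2 defines the quantities in (1), and Section 3 presents the test and the matching bounds. Section 4 evaluates them for the usual claims, and Section 5 treats computation. All proofs are in the appendix.

**Notation.** We write $a\lesssim b$ when $a\le Cb$ for a constant $C$, and $a\asymp b$ when also $b\lesssim a$. Constants are universal unless stated otherwise. We write $x_+=\max(x,0)$, $k_z=k(z,\cdot)$ and $L=\log(eR/\rho)$.

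## 2 Measuring the Difficulty of Any Claim

For distributions $P,Q$ on $\mathcal Z$, let $M=(P+Q)/2$ and $u=dP/dM-1$. This *relative ratio* always exists, takes values in $[-1,1]$, and has mean zero under $M$. The *profile* of the pair is

$$\Phi(s)=\mathbb E_M(u-s)_+=\sup_{0\le g\le1}\mathbb E_M[(u-s)g],\qquad s\in\mathbb R,$$

with witness function $g^\star=\mathbf 1\{u>s\}$. It is a rescaling of the Hockey-Stick divergence $\mathrm{HS}_\gamma(P\|Q)=\sup_A\{P(A)-\gamma Q(A)\}$:

$$\Phi(t)=\frac{\mathrm{HS}_{e^\varepsilon}(P\|Q)}{1+e^\varepsilon}\qquad\text{at } t=\tanh(\varepsilon/2).$$

Negative thresholds encode the divergences in the reverse direction.

A *claim* is the profile $\Psi$ of a reference pair $(P_0,Q_0)$. Equivalently, $\Psi(s)=\mathbb E(V-s)_+$ for a centred random variable $V\in[-1,1]$. For $t\in[0,1)$ and $\rho\in(0,1/2]$, we test

$$H_0:\ \Phi(s)\le\Psi(s)\ \text{for all } s\qquad\text{against}\qquad H_1(t,\rho):\ \Phi(t)\ge\Psi(t)+\rho .$$

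The null is equivalent to $D_f(P\|Q)\le D_f(P_0\|Q_0)$ for every $f$-divergence (Blackwell, 1953). It is exactly what $f$-DP requires of two neighbouring datasets (Dong et al., 2022). The alternative says that the true $\delta$ at level $\varepsilon$ exceeds the claimed one by $(1+e^\varepsilon)\rho$. Violations in the reverse direction are handled by exchanging $P$ and $Q$.

The second difference of the claim at $t$ is

$$S(x)=\Psi(t+x)+\Psi(t-x)-2\Psi(t)=\mathbb E\big(x-|V-t|\big)_+,\qquad x\ge0.\tag{2}$$

We define the *window* $w$ as the unique solution of $S(w)=\rho$, and the *slope* as $v=\mathbb P(V>t)$. Since $x-1\le S(x)\le x$, we have $\rho\le w\le3/2$.

**Assumption 2.1.** The kernel is measurable, satisfies $k(z,z)\le1$, and has a separable RKHS $\mathcal H$. We have $u=h_0$ $M$-almost everywhere for some $h_0\in\mathcal H$ with $\|h_0\|_{\mathcal H}\le R$, where $R\ge1$.

Nothing is assumed about $M$. Accordingly, for $\mathcal X\subseteq\mathcal Z$ we use the effective dimension

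$$\mathcal N_{\mathcal X}(\tau)=\sup_\Sigma\ \operatorname{tr}\Sigma(\Sigma+\tau I)^{-1},\qquad\mathcal N=\mathcal N_{\mathcal Z},$$

where $\Sigma=\mathbb E[k_Z\otimes k_Z]$ ranges over the covariance operators of finitely supported distributions on $\mathcal X$. This completes the definition of (1).

The witness $g^\star$ is hard to learn when $u$ has much mass near the threshold. Such mass, however, creates a corner in $\Phi$, and a corner forces a larger violation nearby. The next lemma makes this precise.

**Lemma 2.1 (Margin from the claim).** *Suppose that $H_1(t,\rho)$ holds, and let $0<b\le w/(\lceil\log_2(1/\rho)\rceil+2)$. There is $s\in b\mathbb Z\cap(-1,1)$ such that $\Delta=\Phi(s)-\Psi(s)$ satisfies*

$$\Delta\ge\frac\rho2,\qquad M\Big(|u-s|\le\frac b2\Big)\le\frac{2\Delta}b,\qquad M\Big(u>s-\frac b2\Big)\le v+\frac{4\Delta}b .$$

## 3 Testing Any Claim With Optimal Power

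In round $i$, draw a uniform sign $Y_i$. Draw $Z_i$ from $P$ if $Y_i=1$ and from $Q$ otherwise. Then $Z_i\sim M$ and $\mathbb E[Y_i\mid Z_i]=u(Z_i)$, and $n$ rounds use at most $n$ samples from each distribution.

A *strategy* consists of a threshold $s\in[-1,1]$, a stake $\kappa\in(0,1/4]$, a scale $a\in(0,1]$ and a regularization parameter $\lambda>0$. From the earlier rounds it computes a witness $g_i:\mathcal Z\to[0,1]$, and it accumulates the wealth

$$W_n=\prod_{i\le n}(1+\kappa X_i),\qquad X_i=(Y_i-s)\,g_i(Z_i)-\Psi(s).$$

To define the witness, let $\Pi$ be the centred Gaussian process with covariance $k/\lambda$, and set

$$d\Pi_i(h)\propto\exp\Big(\frac a8\sum_{l<i}(Y_l-s)\mathbf 1\{h(Z_l)>s\}\Big)d\Pi(h),\qquad g_i(z)=\Pi_i\big(h(z)>s\big).\tag{3}$$

We adapt over the four parameters. For $j\ge1$, grid $j$ contains the strategies with $s\in2^{-j}\mathbb Z$ whose other three parameters have the form $2^l$, for integers $|l|\le2^j$. Its size is $N_j\le(2^{j+1}+1)^4$. **The test rejects at round $n$ if, for some $j$ with $2^j\le n$, a strategy in grid $j$ has $W_n\ge2^jN_j/\alpha$.** It does not use $t$, $\rho$ or $R$.

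**Theorem 3.1 (Level).** *Let $P$ and $Q$ be arbitrary, and let the witnesses be any functions of the earlier rounds that do not depend on the claim. With probability at least $1-\alpha$, no claim satisfied by $(P,Q)$ is rejected at any round.*

Because the guarantee is simultaneous over claims, inverting the test gives lower confidence sequences for privacy parameters.

**Theorem 3.2 (Non-asymptotic power).** *There is a universal constant $C$ with the following property. For any claim, under Assumption 2.1 and $H_1(t,\rho)$, the test rejects by round $n$ with probability at least $1-\beta$ whenever*

$$n\ \ge\ C\,L^5\,\bar n\,\log\frac e{\alpha\beta}.$$

The proof also applies when $u=\psi(h_0)$ for a known 1-Lipschitz function $\psi$: replace $h$ by $\psi(h)$ inside the indicators in (3). This covers a log-ratio in $\mathcal H$. It also covers the model $h_0=2(dP/dQ-1)\in\mathcal H$ of Ribero et al. (2026), with $\psi(h)=h/(4+h)$ for $h\ge-2$ and $\psi=-1$ below. Since $\bar n\le3R^2\rho^{-4}$ for every claim, their Hockey-Stick sample size $\rho^{-6}$ improves to $\rho^{-4}$ even in the worst case.

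For a lower bound, the kernel must be able to represent ratios near the claimed ones.

**Assumption 3.1.** There are a nonempty set $\mathcal X\subset\mathcal Z$, three distinct outputs $o_1,o_2,o_3\notin\mathcal X$, and $B\ge1$ such that:

1. For all $h\in\mathcal H$ and $c_0,\dots,c_3\in[-1,1]$, some function in $\mathcal H$ of norm at most $B(1+\|h\|_{\mathcal H})$ equals $c_0+h$ on $\mathcal X$ and $c_i$ at each $o_i$.
2. For all $\tau>0$, we have $\mathcal N(\tau)\le B(1+\mathcal N_{\mathcal X}(\tau))$.

Sobolev (Matérn) kernels satisfy this assumption. Every kernel satisfies it, with $B=4$, after being replaced by $(1+k)/2$ and extended to three new outputs by $k(o_i,\cdot)=\mathbf 1\{\cdot=o_i\}$. We call this its *augmentation*.

Let $n^*$ be the smallest $n$ for which some randomized test, given $n$ samples from each distribution, has both error probabilities at most $1/3$ on all pairs satisfying Assumption 2.1. This test may know $t$, $\rho$ and $R$. Define

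$$\theta=\min\Big\{\Psi(0),\ \frac{1-t}2-\Psi(t)\Big\}.$$

We have $\theta=0$ in only two cases: the claim is $P=Q$, or it allows $\delta=1$ at $t$ and so cannot be violated there.

**Theorem 3.3 (Minimax optimality).** *Suppose that $\theta>0$, that Assumption 3.1 holds, and that $R\ge2B$. There is $c>0$, depending only on $\theta$ and $B$, such that whenever $\rho L^2\le c$,*

$$c\,L^{-8}\,\bar n\ \le\ n^*\ \le\ C\,L^5\,\bar n .$$

The claim $P=Q$ has to be excluded, since it can be tested with a number of samples sublinear in the number of outputs (Chan et al., 2014).

## 4 Hockey-Stick and Gaussian Claims

For $(\varepsilon,\delta)$-DP, the variable $V$ equals each of $\pm\tanh(\varepsilon/2)$ with probability $(1-\delta)/2$, and each of $\pm1$ with probability $\delta/2$ (Kairouz et al., 2015). For $\mu$-Gaussian DP, $V=\tanh(\Lambda/2)$, where $\Lambda$ is an equal mixture of the normal distributions with means $\pm\mu^2/2$ and variance $\mu^2$.

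**Corollary 4.1.** *Fix a claim and $t=\tanh(\varepsilon/2)$ with $\theta>0$. For $\rho L^2$ small enough, $n^*$ is given by the table below, up to powers of $L$. The first model consists of all pairs on $K\ge4$ outputs, with $L\asymp\log(K/\rho)$. In the other two, $R\ge2B$ is fixed, and $\nu>d/2$.*

| Claim | $w$ | $K$ outputs | Sobolev $H^\nu([0,1]^d)$ | Worst bounded kernel |
|---|---|---|---|---|
| $(\varepsilon,\delta)$-DP | $\rho$ | $K\rho^{-2}$ | $\rho^{-2-d/\nu}$ | $\rho^{-4}$ |
| $\mu$-Gaussian DP | $\rho^{1/2}$ | $K\rho^{-3/2}+\rho^{-2}$ | $\rho^{-3/2-d/(2\nu)}+\rho^{-2}$ | $\rho^{-5/2}$ |
| Pure $\varepsilon_0$-DP, $\varepsilon_0<\varepsilon$ | $1$ | $K\rho^{-1}$ | $\rho^{-1}$ | $\rho^{-1}$ |

A Gaussian claim implies an $(\varepsilon,\delta)$ claim with the same value of $\Psi(t)$, and hence with the same alternative. Any test that is valid for this single Hockey-Stick bound pays the price in the first row. Testing the whole curve achieves the second row.

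When $\nu\ge d$, Gaussian DP can be audited at the parametric rate $\rho\approx n^{-1/2}$. No finite smoothness permits this in the first row. It is not possible for ordinary two-sample testing either, which needs $\rho^{-2-d/(2\nu)}$ samples by the construction of Ingster (1987).

## 5 Regularized Witnesses in Polynomial Time

We do not know how to compute (3) efficiently. For many claims it can be replaced by a kernel ridge regression that gives most weight to the points predicted to lie near the threshold. Define recursively

$$h_i=\operatorname*{arg\,min}_{h\in\mathcal H}\sum_{l<i}\omega_l\big(Y_l-h(Z_l)\big)^2+\lambda\|h\|_{\mathcal H}^2,\qquad\omega_i=\frac a{a+|\hat u_i(Z_i)-s|},\qquad g_i=\mathbf 1\{\hat u_i>s\},\tag{4}$$

where $\hat u_i$ is $h_i$ clipped to $[-1,1]$. With this witness, $n$ rounds of the test take polynomially many arithmetic operations and evaluations of $k$ and $\Psi$. Theorem 3.1 still applies.

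**Theorem 5.1 (Power in polynomial time).** *Let $w_0\ge\rho$ satisfy $S(x)\le\rho\max\{1,x^2/w_0^2\}$ for all $x\ge0$. Under Assumption 2.1 and $H_1(t,\rho)$, the test with witness (4) rejects by round $n$ with probability at least $1-\beta$ whenever*

$$n\ \ge\ C\,L^4\Big(\frac{1+\mathcal N(w_0^2/R^2)}{\rho\,w_0}+\frac1{\rho^2}\Big)\log\frac e{\alpha\beta}.$$

The condition on $w_0$ concerns only the claim. It always holds for $w_0=\rho$. If $V$ has a bounded density, it holds for some $w_0\asymp\sqrt\rho$, with constants depending on that bound. The test therefore attains every entry in the first two rows of the table.

## 6 Conclusion

The cost of an audit is determined by the effective dimension of the kernel and by the window and slope of the claim. The curvature of the claim supplies the margin condition that would otherwise have to be assumed of the mechanism.

Our bounds differ by logarithmic factors, and the constant in the lower bound degrades for large $\varepsilon$ and for claims close to $P=Q$. We do not know whether (1) can be attained in polynomial time for every claim. We consider one fixed pair of datasets, and have not evaluated the tests numerically.

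# Supplementary Material

Appendix A collects standard facts, and Appendix B proves the results in order.

## A Background

**Profiles.** Every profile is convex, nonincreasing and 1-Lipschitz. It equals $(-s)_+$ for $|s|\ge1$, and lies between $(-s)_+$ and $(1-s)/2$ on $[-1,1]$. Hence $\Phi-\Psi$ is 1-Lipschitz, is at most $1/2$, and vanishes outside $(-1,1)$. It also follows that $|X_i|\le2$.

**Concentration.** Let $\mathbb E_i$ denote expectation given the rounds before $i$. If adapted variables satisfy $\mathbb E_ie^{\xi_i}\le1$, Markov's inequality gives, for each $n$,

$$\sum_{i\le n}\xi_i\le\log(1/\eta)\quad\text{with probability at least }1-\eta.\tag{5}$$

**Effective dimension.** Let $\Gamma(\tau)=\sup_\Sigma\log\det(I+\Sigma/\tau)$, over the same operators as in $\mathcal N$. We have $\operatorname{tr}\Sigma\le1$ and $\log(1+x)\le\frac x{1+x}(1+\log(1+x))$. Applying scalar inequalities to the eigenvalues gives

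$$\mathcal N(\tau)\le\Gamma(\tau)\le\frac1\tau,\qquad\Gamma(\tau)\le\Big(1+\log\big(1+\tfrac1\tau\big)\Big)\mathcal N(\tau),\qquad\mathcal N(\tau/x)\le x\,\mathcal N(\tau)\ \ (x\ge1).\tag{6}$$

**Restricted invertibility.** Let $G$ be a positive semidefinite $N\times N$ matrix with $\|G\|\le1$. Then $G$ has a principal submatrix of order $\lfloor\operatorname{tr}G/4\rfloor$ whose eigenvalues are all at least $\operatorname{tr}G/(4N)$. This is the main theorem of Spielman and Srivastava (2012), applied to $G^{1/2}$ and the standard basis with parameter $1/2$.

**Sobolev spaces.** Let $\nu>d/2$. The unit ball of $H^\nu$ on a cube has log-packing number $\lesssim x^{-d/\nu}$ at scale $x$ in the supremum norm. The covariance operator of the uniform distribution on the cube has eigenvalues $\asymp j^{-2\nu/d}$. The constants depend on the space (Birman and Solomjak, 1967; Edmunds and Triebel, 1996).

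## B Proofs

### B.1 Proof of Lemma 2.1

Let $\ell$ be the affine function that agrees with $\Psi$ at $t\pm w$. Then $\ell\ge\Psi$ on $I=[t-w,t+w]$, and $\ell(t)=\Psi(t)+\rho/2$. The function $G=\Phi-\ell$ is convex, with $G(t)\ge\rho/2$ and $G\le\Phi-\Psi\le1/2$ on $I$.

On at least one side of $t$, the function $G$ does not decrease as we move away from $t$. Put $J=\lceil\log_2(1/\rho)\rceil$. Take consecutive points $s_0,\dots,s_{J+1}$ of $b\mathbb Z\cap I$ on that side, ordered away from $t$. If $G(s_{j+1})>2G(s_j)$ for all $1\le j\le J$, then $G(s_{J+1})>2^J\rho/2\ge1/2$, which is impossible. So some $s=s_j$ satisfies

$$\rho/2\le G(s_{j-1})\le G(s)\le G(s_{j+1})\le2G(s).$$

In particular $\Delta\ge G(s)\ge\rho/2$, so $|s|<1$. Identity (2), applied to $\Phi$, gives

$$\tfrac b2\,M\big(|u-s|\le\tfrac b2\big)\le\mathbb E_M(b-|u-s|)_+=G(s+b)+G(s-b)-2G(s)\le\Delta .$$

Finally,

$$M(u>s)\le\frac{\Phi(s-b)-\Phi(s)}b\le-\ell'+\frac\Delta b,\qquad-\ell'=\frac\rho{2w}+\frac{\Psi(t)-\Psi(t+w)}w\le\frac\Delta b+v .$$

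Adding the mass within $b/2$ of $s$ proves the last inequality. ∎

### B.2 Proof of Theorem 3.1

If $\Psi\ge\Phi$, the wealth of a strategy is at most its wealth for the claim $\Phi$. For that claim,

$$\mathbb E_iX_i=\mathbb E_M[(u-s)g_i]-\Phi(s)\le0,$$

so the wealth is a nonnegative supermartingale. By Ville's inequality it ever reaches $2^jN_j/\alpha$ with probability at most $\alpha2^{-j}/N_j$. Summing over strategies and grids gives $\alpha$. ∎

### B.3 Proof of Theorem 3.2

For a given strategy, write

$$\Delta=\Phi(s)-\Psi(s),\qquad p=M(u>s-a),\qquad m=M(|u-s|\le a),\qquad r_i=\mathbb E_M\big[|u-s|\,|g_i-g^\star|\big].$$

We find one strategy whose errors $r_i$ are small (Proposition B.2) and whose wealth therefore grows (Proposition B.1).

Let $b$ be the largest power of two allowed in Lemma 2.1, and take $s$ from that lemma. Set

$$a=\frac b{512},\qquad\tau=\frac{a^2}{8R^2\log(800/\rho)},\qquad\eta=\frac\beta3 .$$

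Choose powers of two $\lambda$ and $\kappa$, with $\kappa$ as large as possible, such that

$$1+\Gamma(\tau)\le\lambda R^2\le2(1+\Gamma(\tau)),\qquad\kappa\le\min\Big\{\frac\Delta{48p},\frac a{16}\Big\}.\tag{7}$$

We have $a\asymp w/L$ and $\tau\gtrsim w^2/(R^2L^3)$. By (6), $\Gamma(\tau)\lesssim L^4\mathcal N(w^2/R^2)$.

The logarithms of $a$, $\kappa$ and $\lambda$ are $O(L)$ in absolute value, and $b\gtrsim\rho/L$. The strategy therefore belongs to a grid with $2^j\lesssim L/\rho$. For this grid, $2^j\le n$ and $\log(2^jN_j)\lesssim L$.

Lemma 2.1 gives $am\le\Delta/256$ and $\rho\le2\Delta$. By Proposition B.2, with probability at least $1-2\eta$,

$$\sum_{i\le n}r_i\le\frac{n\Delta}{16}+\frac{32}a\Big(1+\Gamma(\tau)+\log\frac1\eta\Big)\le\frac{n\Delta}8,$$

where the last step uses the assumed bound on $n$. Proposition B.1 then gives $\log W_n\ge\kappa n\Delta/4-\log(1/\eta)$, with overall probability at least $1-\beta$. Lemma 2.1 also gives

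$$\frac1{\kappa\Delta}\lesssim\frac p{\Delta^2}+\frac1{a\Delta}\lesssim\frac v{\rho^2}+\frac L{\rho w}\le L\bar n .$$

Hence $W_n\ge2^jN_j/\alpha$ when $C$ is large enough. ∎

**Proposition B.1.** *Suppose that $\Delta>0$ and that $\kappa$ satisfies (7). For any witnesses, with probability at least $1-\eta$,*

$$\log W_n\ge\kappa\Big(\frac{n\Delta}2-2\sum_{i\le n}r_i\Big)-\log\frac1\eta .$$

*Proof.* We have $\mathbb E_iX_i=\Delta-r_i$ and $\mathbb E_Mg_i\le p+r_i/a$. Also $\Psi(s)^2\le\Phi(s)\le2p$. Therefore

$$\mathbb E_iX_i^2\le8\,\mathbb E_Mg_i+2\Psi(s)^2\le12p+8r_i/a,$$

and (7) gives $2\kappa\,\mathbb E_iX_i^2\le\Delta/2+r_i$. Since $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$,

$$\mathbb E_i(1+\kappa X_i)^{-1}\le\exp\big(-\kappa(\Delta/2-2r_i)\big).$$

The result follows from (5). ∎

**Proposition B.2.** *Under Assumption 2.1, let $\tau=a^2/(8R^2\log(800/\rho))$ and let $\lambda$ satisfy (7). With probability at least $1-2\eta$, the witnesses (3) satisfy*

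$$\sum_{i\le n}r_i\le n\Big(5am+\frac\rho{64}\Big)+\frac{32}a\Big(1+\Gamma(\tau)+\log\frac1\eta\Big).$$

*Proof.* Put $\zeta=a/8$ and $\ell_i(h)=(Y_i-s)\big(g^\star-\mathbf 1\{h>s\}\big)(Z_i)$, and let $r(h)=\mathbb E\ell_i(h)$. The two indicators differ with probability at most $m+r(h)/a$, and $|\ell_i|\le2$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$\mathbb Ee^{-\zeta\ell_i(h)}\le1-\tfrac\zeta2\big(r(h)-am\big),\qquad\mathbb Ee^{\zeta\ell_i(h)}\le1+\tfrac\zeta2\big(3r(h)+am\big).\tag{8}$$

Let $U_i=\int\exp(-\zeta\sum_{l\le i}\ell_l)\,d\Pi$. The terms involving $g^\star$ do not depend on $h$, so $U_i/U_{i-1}=\int e^{-\zeta\ell_i}d\Pi_i$. Moreover $\int r\,d\Pi_i=r_i$. By (8) and (5), with probability at least $1-\eta$,

$$\log U_n\le-\frac\zeta2\sum_{i\le n}(r_i-am)+\log\frac1\eta .$$

Fix a distribution $\Pi^\circ$ and let $r^\circ=\int r\,d\Pi^\circ$. The Donsker–Varadhan inequality gives

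$$-\log U_n\le\mathrm{KL}(\Pi^\circ\|\Pi)+\zeta\sum_{i\le n}\int\ell_i\,d\Pi^\circ .$$

By Jensen's inequality, (8) and (5), the last term is at most $\frac\zeta2n(3r^\circ+am)+\log(1/\eta)$ with probability at least $1-\eta$. Combining the two bounds,

$$\sum_{i\le n}r_i\le n(3r^\circ+2am)+\frac{16}a\Big(\mathrm{KL}(\Pi^\circ\|\Pi)+2\log\frac1\eta\Big).\tag{9}$$

It remains to choose $\Pi^\circ$. Take $\Sigma$ from Proposition B.3, with orthonormal eigenbasis $(e_j)$ of $\mathcal H$ and eigenvalues $\sigma_j$. The witnesses depend only on the finite-dimensional distributions of $\Pi$. We may therefore realize $\Pi$ as $h(z)=\sum_j\xi_je_j(z)$, with independent centred Gaussian coefficients of variance $1/\lambda$.

Under $\Pi^\circ$, let the $\xi_j$ be independent Gaussians with means $\langle h_0,e_j\rangle$ and variances $\tau/(\lambda(\sigma_j+\tau))$. Then

$$\mathrm{KL}(\Pi^\circ\|\Pi)\le\tfrac12\Big(\lambda R^2+\sum_j\log(1+\sigma_j/\tau)\Big)\le2(1+\Gamma(\tau)).$$

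Under $\Pi^\circ$, the value $h(z)$ is Gaussian with mean $h_0(z)$ and variance

$$\frac\tau\lambda\langle k_z,(\Sigma+\tau I)^{-1}k_z\rangle\le4\tau R^2 .$$

Thus $|h(z)-h_0(z)|>a$ has probability at most $\rho/400$. Where $|u(z)-s|>a$, the two indicators can differ only on this event. Hence $r^\circ\le am+\rho/200$, and (9) gives the result. ∎

The next proposition is a regularized form of the design theorem of Kiefer and Wolfowitz (1960).

**Proposition B.3.** *For every $\tau>0$, some finitely supported distribution has a covariance operator with $\langle k_z,(\Sigma+\tau I)^{-1}k_z\rangle\le4\Gamma(\tau)$ for all $z$.*

*Proof.* Fix an integer $N\ge1/\tau$. Let $T_j=\tau I+N^{-1}\sum_{i\le j}k_{z_i}\otimes k_{z_i}$ and $q_j(z)=\langle k_z,T_j^{-1}k_z\rangle$, choosing $z_{j+1}$ so that $q_j(z_{j+1})\ge\frac12\sup q_j$. The functions $q_j$ decrease in $j$ and are at most $N$. The rank-one determinant formula gives

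$$\Gamma(\tau)\ge\log\det(T_N/\tau)=\sum_{j=0}^{N-1}\log\Big(1+\frac{q_j(z_{j+1})}N\Big)\ge\frac14\sup q_N .$$

The uniform distribution on $z_1,\dots,z_N$ therefore works. ∎

### B.4 Proof of Theorem 3.3

The upper bound follows from Theorems 3.1 and 3.2. In this subsection, constants may depend on $\theta$ and $B$. We use repeatedly that

$$\theta\le\tfrac12,\qquad1-t\ge2\theta,\qquad\mathbb E(t-V)_+\ge\mathbb E(-V)_+=\Psi(0)\ge\theta .$$

A pair on finitely many outputs is a list of *mass vectors* $\mathbf x=(P(z),Q(z))$ with sum $(1,1)$. With $F(\mathbf x)=\frac{1-t}2x_1-\frac{1+t}2x_2$, its profile satisfies

$$\Phi(t)=\sum F(\mathbf x)_+=\tfrac12\Big(\sum|F(\mathbf x)|-t\Big).\tag{10}$$

Splitting a mass vector into proportional pieces preserves the whole profile. Merging vectors can only lower it.

Work on a probability space carrying $V$ and an independent uniform variable. For an event $E$, let

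$$\mathbf m(E)=\big(\mathbb E[(1+V)\mathbf 1_E],\ \mathbb E[(1-V)\mathbf 1_E]\big),\qquad\text{so that}\quad F(\mathbf m(E))=\mathbb E[(V-t)\mathbf 1_E].$$

By Jensen's inequality, the mass vectors of any finite partition form a pair that satisfies the claim. Write $(p,q)=\mathbf m(V>t)$. Then $F(p,q)=\Psi(t)$ and $p\ge\max\{q,v\}$. We also have

$$1-q\ge\mathbb E(t-V)_+\ge\theta,\qquad\frac{1-t}2(1-p)+\frac{1+t}2q=\frac{1-t}2-\Psi(t)\ge\theta.\tag{11}$$

*Step 1: the term $v/\rho^2$.* Suppose that $v>0$. Place $(p,q)$ at $o_1$ and the remaining mass at $o_2$. This pair satisfies the claim. With $\zeta=\rho/\theta$, replace $(p,q)$ by $(p+\zeta(1-p),(1-\zeta)q)$. By (11), the new pair satisfies $H_1(t,\rho)$. Both pairs belong to the model by Assumption 3.1.

Bounding Kullback–Leibler divergences by $\chi^2$ divergences, the two laws of the data have divergence at most $n\zeta^2(1/v+1/\theta)$. Pinsker's inequality gives $n^*\gtrsim v/\rho^2$.

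*Step 2: a family of pairs.* Let $A=4/\theta^5$. Proposition B.4 supplies mass vectors $\mathbf a,\mathbf b,\mathbf c,\mathbf c'$ and a number $0<y\le A\rho$ with three properties:

- (a) The pair $(\mathbf a,\mathbf b,\mathbf c,\mathbf c')$ satisfies the claim.
- (b) We have $\mathbf a-y\mathbf b\ge0$, and the pair $(\mathbf a-y\mathbf b,(1+y)\mathbf b,\mathbf c,\mathbf c')$ has $\Phi(t)\ge\Psi(t)+2\rho$.
- (c) We have $|F(\mathbf a)|\le A\rho$ and $\min(a_1,a_2)\ge\rho/(Aw)$.

Set

$$J=\lceil2L\rceil,\qquad H=40A^2J^2\rho,\qquad w'=\frac{2AHw}\rho,\qquad\tau=\Big(\frac{2Bw'}R\Big)^2,\qquad D=\max\Big\{1,\Big\lfloor\frac{\mathcal N_{\mathcal X}(\tau)}8\Big\rfloor\Big\}.$$

For small $c$ we have $y\le H\le1/2$. Since $w'\asymp L^2w$, (6) and Assumption 3.1 give

$$L^{-4}\big(1+\mathcal N(w^2/R^2)\big)\lesssim D\le R^2/\rho^2\le e^J.\tag{12}$$

Take $z_1,\dots,z_D\in\mathcal X$ from Proposition B.6, or any point of $\mathcal X$ if $D=1$. For $\xi\in(\{-y\}\cup[0,H])^D$ with average $\bar\xi$, define a pair by placing

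$$\frac{\mathbf a+\xi_j\mathbf b}D\ \text{ at }z_j,\qquad(1-\bar\xi)\,\mathbf b\ \text{ at }o_1,\qquad\mathbf c\ \text{ at }o_2,\qquad\mathbf c'\ \text{ at }o_3 .$$

All these pairs belong to the model. To see this, let $u_0=(a_1-a_2)/(a_1+a_2)$. At any $z_j$ of positive mass,

$$(a_1+a_2)\big(u(z_j)-u_0\big)=\xi_j\big(b_1-b_2-u(z_j)(b_1+b_2)\big).$$

The right side is at most $4H$ in absolute value, so (c) gives $|u(z_j)-u_0|\le w'$. Proposition B.6 interpolates these differences with norm at most $w'/\sqrt\tau=R/(2B)$. Assumption 3.1 then represents $u$ with norm at most $B+R/2\le R$. When $D=1$, the constant $c_0$ in that assumption suffices.

*Step 3: the two hypotheses.* If every $\xi_j\ge0$, the pair is obtained from (a) by splitting and merging, so it satisfies $H_0$. If every $\xi_j=-y$, it exceeds the claim by $2\rho$, by (b).

In general, (10) shows that $2\Phi(t)$ equals a constant plus $D^{-1}\sum_j\phi(\xi_j)$, where

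$$\phi(x)=|F(\mathbf a)+xF(\mathbf b)|-x|F(\mathbf b)| .$$

We have $\phi(-y)\le3A\rho$, and $\phi(x)\ge-A\rho$ for $x\ge0$. Hence $H_1(t,\rho)$ holds whenever at most a fraction $1/(2A)$ of the coordinates differ from $-y$.

Draw the $\xi_j$ independently from one of the priors $\pi_0,\pi_1$ of Proposition B.5. Under $\pi_0$, the null holds surely. Under $\pi_1$, each coordinate differs from $-y$ with probability at most $J^2y/H\le1/(40A)$. By Markov's inequality, the alternative then holds with probability at least $19/20$.

*Step 4: indistinguishability.* Let $N=100n$, and draw independent Poisson$(N)$ numbers of samples from $P$ and $Q$. Given $\xi$, the counts at the outputs are independent Poisson variables. Put

$$x=\frac{2NAwH^2}{D\rho},$$

and suppose that $x\le e^{-2}$.

First replace $\bar\xi$ at $o_1$ by the common mean of the priors, which lies in $[0,1/2]$. Recall that $\mathrm{KL}(\mathrm{Poi}(\lambda)\|\mathrm{Poi}(\lambda'))\le(\lambda-\lambda')^2/\lambda'$. The replacement thus has expected divergence at most $4NH^2/D\le x$, and changes each mixture by at most $\sqrt{x/2}$ in total variation. Afterwards, the counts at $o_1,o_2,o_3$ are independent of the others and have the same law under both priors.

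Next let $\Lambda_\xi$ be the likelihood ratio of the two counts at $z_j$, for $\xi_j=\xi$ relative to $\xi_j=0$. The Poisson generating function gives

$$\mathbb E_0[\Lambda_\xi\Lambda_{\xi'}]=e^{I\xi\xi'},\qquad I=\frac ND\Big(\frac{b_1^2}{a_1}+\frac{b_2^2}{a_2}\Big)\le\frac x{H^2}.$$

Because the first $J$ moments match, the two mixtures at $z_j$ satisfy

$$4\,\mathrm{TV}^2\le\mathbb E_0\Big(\int\Lambda_\xi\,d(\pi_0-\pi_1)\Big)^2=\sum_{l>J}\frac{I^l}{l!}\Big(\int\xi^l\,d(\pi_0-\pi_1)\Big)^2\le4x^{J+1}.$$

Summing total variation over the $D\le e^J$ independent coordinates gives at most $\sqrt x$. The two original mixtures are therefore within $3\sqrt x$ of each other.

Now take a test for $n$ samples with errors at most $1/3$. Run it on the first $n$ samples from each distribution, and accept if either sample is too small. By Chebyshev's inequality, the latter event has probability below $0.022$. The rejection probability is at most $1/3$ under the first mixture, and at least $2/3-0.05-0.022$ under the second. Thus $3\sqrt x\ge1/4$.

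Whether or not $x\le e^{-2}$, we conclude that $x\ge1/144$. With (12), this gives

$$n^*\gtrsim\frac{D\rho}{wH^2}\gtrsim L^{-8}\,\frac{1+\mathcal N(w^2/R^2)}{\rho w}.$$

Combining this with Step 1 proves the theorem. ∎

**Proposition B.4.** *If $\rho\le1/A$, there exist mass vectors and a number $0<y\le A\rho$ satisfying (a)–(c).*

*Proof.* Suppose first that $w\le\theta^2/10$. By (2), $\mathbb P(|V-t|\le w)\ge\rho/w$. Choose $E\subseteq\{|V-t|\le w\}$ of probability $m=\rho/w$, and set

$$\mathbf a=\mathbf m(E),\quad\mathbf b=\mathbf m(\{V\le t\}\setminus E),\quad\mathbf c=\mathbf m(\{V>t\}\setminus E),\quad\mathbf c'=0,\quad y=10\rho/\theta .$$

Both coordinates of $\mathbf a$ are at least $m(1-t-w)\ge m\theta\ge y$, so $\mathbf a-y\mathbf b\ge0$. Also

$$|F(\mathbf a)|\le\rho,\qquad F(\mathbf c)\ge\Psi(t)-\rho,\qquad-F(\mathbf b)\ge\theta-\rho\ge\theta/2 .$$

Hence $F(\mathbf a-y\mathbf b)\ge4\rho$, and (a)–(c) follow.

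Now suppose that $w>\theta^2/10$. Let $m=2\rho/\theta^3\le1/2$ and $\mathbf a=(m,m)$. Let the other three vectors be $1-m$ times

$$\mathbf e=\mathbf m(V\le0),\qquad\mathbf m(0<V\le t),\qquad(p,q).$$

They come from a partition whose first cell is independent of $V$. Thus (a) and (c) hold, and it remains to decide which vector is $\mathbf b$.

If $\Psi(t)\le\theta^2$ or $q\ge\theta/2$, take $\mathbf b=(1-m)\mathbf e$ and $y=m/((1-m)e_2)$. Since $e_2-e_1=2\Psi(0)\ge2\theta$, we have $y\le m/\theta$ and $1-e_1/e_2\ge2\theta$. Adding $\mathbf m(0<V\le t)$ to $\mathbf e$ can only increase the ratio of its coordinates, so $e_1/e_2\le(1-p)/(1-q)$. As $\mathbf a-y\mathbf b=m(1-e_1/e_2,0)$, the pair in (b) exceeds $\Psi(t)$ by

$$m\Big[\frac{1-t}2\Big(1-\frac{e_1}{e_2}\Big)-\Psi(t)\Big]\ge m\max\Big\{2\theta^2-\Psi(t),\ \frac q{1-q}\,\mathbb E(t-V)_+\Big\}\ge\frac{m\theta^2}2\ge2\rho .$$

Otherwise $p\ge\Psi(t)>\theta^2$, and (11) gives $1-p>\theta$. Take $\mathbf b=(1-m)(p,q)$ and $y=m/((1-m)p)\le A\rho$. Then $\mathbf a-y\mathbf b=m(0,1-q/p)\ge0$, and

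$$F\big((1+y)\mathbf b\big)=\Big(1-m+\frac mp\Big)\Psi(t)\ge\Psi(t)+m\theta^3=\Psi(t)+2\rho .\qquad∎$$

**Proposition B.5.** *For $y,H>0$ and an integer $J\ge1$, there are distributions $\pi_0$ on $[0,H]$ and $\pi_1$ on $\{-y\}\cup[0,H]$ with the same first $J$ moments, such that $\pi_1(\{-y\})\ge1-J^2y/H$.*

*Proof.* Let $T_J$ be the Chebyshev polynomial, and let $x_0<\dots<x_J$ be the points of $[0,H]$ with $T_J(1-2x_i/H)=(-1)^i$. Lagrange interpolation gives weights $c_i$, of sign $(-1)^i$, such that $f(-y)=\sum_ic_if(x_i)$ for all polynomials of degree at most $J$. In particular $\sum c_i=1$ and $\sum|c_i|=T_J(1+2y/H)$.

The measures $\sum(c_i)_+\delta_{x_i}$ and $\delta_{-y}+\sum(-c_i)_+\delta_{x_i}$ therefore have the same moments up to order $J$. Their common mass is

$$\frac{1+T_J(1+2y/H)}2=\cosh^2\Big(J\operatorname{arsinh}\sqrt{y/H}\Big).$$

Normalize them, and use $\cosh^{-2}x\ge1-x^2$ and $\operatorname{arsinh}x\le x$. ∎

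**Proposition B.6.** *For any $\mathcal X\subseteq\mathcal Z$ with $D=\lfloor\mathcal N_{\mathcal X}(\tau)/8\rfloor\ge1$, there are $D$ distinct points of $\mathcal X$ at which every vector in $[-1,1]^D$ is interpolated by a function of norm at most $\tau^{-1/2}$.*

*Proof.* Choose $N$ points of $\mathcal X$, with repetitions, whose uniform distribution attains at least half the supremum defining $\mathcal N_{\mathcal X}(\tau)$. Let $\mathbf K$ be their Gram matrix, and let $G=\mathbf K(\mathbf K+N\tau I)^{-1}$. Then $\|G\|\le1$, $\operatorname{tr}G\ge4D$ and $\mathbf K\succeq N\tau G$.

By restricted invertibility, $\mathbf K$ has a principal submatrix $\mathbf K'$ of order $D$ with $\mathbf K'\succeq\tau DI$. Its points are distinct because it is invertible. The minimum-norm interpolant of $\xi\in[-1,1]^D$ has squared norm $\xi^\top(\mathbf K')^{-1}\xi\le1/\tau$. ∎

### B.5 Proof of Corollary 4.1

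We evaluate (1) and apply Theorem 3.3. Constants may depend on the fixed parameters.

For $(\varepsilon,\delta)$-DP, we have $\frac{1-\delta}2x\le S(x)\le x$, so $w\asymp\rho$. For Gaussian DP, $V$ has a bounded, continuous and positive density on $(-1,1)$, so $w\asymp\sqrt\rho$ and $v\asymp1$. For pure $\varepsilon_0$-DP with $\varepsilon_0<\varepsilon$, we have $w\ge t-\tanh(\varepsilon_0/2)$ and $v=0$.

For $K$ outputs, augment the kernel $\mathbf 1\{z=z'\}$ on $K-3$ outputs. The Gram matrix is at least $I/2$, so every pair belongs to the model with $R=8\sqrt K$. The uniform distribution has $K$ covariance eigenvalues of size at least $1/(2K)$. Hence $K/2\le\mathcal N(w^2/R^2)\le K$.

The same construction on countably many outputs has $\mathcal N(\tau)\ge1/(2\tau)$. By (6), this is the largest possible order, which gives the last column.

For the Sobolev space, take $\mathcal X=[0,1/2]^d$. A smooth cutoff and three bump functions give the first part of Assumption 3.1. Let $\tau\le1$. The eigenvalue estimate in Appendix A, with the uniform distribution approximated by empirical ones, gives $\mathcal N_{\mathcal X}(\tau)\gtrsim\tau^{-d/(2\nu)}$.

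Conversely, Proposition B.6 produces $2^{\lfloor\mathcal N(\tau)/8\rfloor}$ functions in the unit ball that are $2\sqrt\tau$ apart in the supremum norm. The packing estimate gives $\mathcal N(\tau)\lesssim\tau^{-d/(2\nu)}$. These bounds, with $\mathcal N(\tau)\le1$ for $\tau>1$, prove the second part of Assumption 3.1 and give the remaining column. ∎

### B.6 Proof of Theorem 5.1

We keep the notation $\Delta,p,r_i$ of Appendix B.3. Let $a$ be the largest power of two not exceeding $c_1w_0/L$, for a small universal constant $c_1$. Note that $w_0\le w\le3/2$.

Take $s_0$ from Proposition B.7, and round it to a point $s\in2^{-j}\mathbb Z$ with $|s-s_0|\le\min\{a,\rho/4\}$ and $2^j\lesssim L/\rho$. Then $\Delta\ge\rho/4$, and for all $x>0$,

$$M(|u-s|\le x)\le\frac{8\rho}{w_0^2}\big(a+\min\{x,2\}\big).$$

Consequently,

$$\bar\omega:=\mathbb E_M\frac a{a+|u-s|}=\int_0^\infty\frac{a\,M(|u-s|\le x)}{(a+x)^2}\,dx\le\frac{8\rho a}{w_0^2}\Big(1+\log\big(1+\tfrac2a\big)\Big).$$

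For small $c_1$, this gives $16a\bar\omega\le\Delta/16$.

Set $\tau=a^2/(16R^2)$ and $\eta=\beta/4$, and choose $\lambda$ and $\kappa$ as in (7). By (6), $\Gamma(\tau)\lesssim L^3\mathcal N(w_0^2/R^2)$. Proposition B.8 then gives $\sum_{i\le n}r_i\le n\Delta/8$ with probability at least $1-3\eta$.

Since $p\le1$, we have $1/(\kappa\Delta)\lesssim\rho^{-2}+L/(\rho w_0)$. The strategy again lies in a grid with $2^j\lesssim L/\rho$, and Proposition B.1 concludes the proof as in Appendix B.3. ∎

**Proposition B.7.** *Under $H_1(t,\rho)$ and the condition on $w_0$, there is $s_0$ with $\Phi(s_0)-\Psi(s_0)\ge\rho/2$ and $M(|u-s_0|\le x)\le8\rho x/w_0^2$ for all $x>0$.*

*Proof.* We use the classical device of touching a graph from above with a parabola. Let $\ell$ be the affine function that agrees with $\Psi$ at $t\pm w_0$, so that $\Psi(t)\le\ell(t)\le\Psi(t)+\rho/2$. Define

$$G(t+x)=\ell(t+x)+\rho x^2/w_0^2 .$$

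Then $G\ge\Psi$. This is clear for $|x|\le w_0$. For $|x|>w_0$, the two numbers $(\Psi-\ell)(t\pm x)$ are nonnegative, and their sum is at most $S(|x|)\le\rho x^2/w_0^2$.

Let $s_0$ maximize $\Phi-G$ over $\mathbb R$. Then $(\Phi-\Psi)(s_0)\ge(\Phi-G)(t)\ge\rho/2$. The second differences of $\Phi$ at $s_0$ are at most those of $G$, so

$$x\,M(|u-s_0|\le x)\le\mathbb E_M(2x-|u-s_0|)_+\le8\rho x^2/w_0^2 .\qquad∎$$

**Proposition B.8.** *Under Assumption 2.1, let $\tau=a^2/(16R^2)$ and let $\lambda$ satisfy (7). With probability at least $1-3\eta$, the witnesses (4) satisfy*

$$\sum_{i\le n}r_i\le16\,na\bar\omega+\frac{48}a\Big(1+\Gamma(\tau)+\log\frac1\eta\Big).$$

*Proof.* Write $u_i=u(Z_i)$, $e_i=\hat u_i(Z_i)-u_i$ and $\omega_i^\star=a/(a+|u_i-s|)$. With all sums over $i\le n$, let

$$\mathcal E=\sum\omega_ie_i^2,\qquad\Omega=\sum\omega_i,\qquad\Omega^\star=\sum\omega_i^\star .$$

We first bound $\mathcal E$. Let $T_i=\lambda I+\sum_{l\le i}\omega_lk_{Z_l}\otimes k_{Z_l}$ and $q_i=\langle k_{Z_i},T_{i-1}^{-1}k_{Z_i}\rangle$. The objective in (4) equals its minimum plus $\langle h-h_i,T_{i-1}(h-h_i)\rangle$. Adding the $i$th term therefore raises the minimum by $\omega_i(Y_i-h_i(Z_i))^2/(1+\omega_iq_i)$; this is the identity of Zhdanov and Kalnishkan (2013). Comparing the final minimum with the value at $h_0$ gives

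$$\sum\frac{\omega_i(Y_i-h_i(Z_i))^2}{1+\omega_iq_i}\le\sum\omega_i(Y_i-u_i)^2+\lambda R^2 .$$

Clipping does not increase the squared errors, and makes each of them at most 4. Also $\omega_i\le1$, and

$$\sum\frac{\omega_iq_i}{1+\omega_iq_i}\le\log\det(T_n/\lambda)\le\Gamma(\lambda/\Omega)\le\Gamma(\tau)\max\{1,\tau\Omega/\lambda\}\le\Gamma(\tau)+\tau R^2\Omega .$$

The third inequality uses $\log(1+cx)\le c\log(1+x)$ for $c\ge1$, and the fourth uses (7). Combining the last two displays,

$$\mathcal E-2\sum\omega_ie_i(Y_i-u_i)=\sum\omega_i\big[(Y_i-\hat u_i(Z_i))^2-(Y_i-u_i)^2\big]\le6(1+\Gamma(\tau))+\frac{a^2\Omega}4 .$$

Both $\omega_i$ and $e_i$ are determined by $Z_i$ and the earlier rounds. By Hoeffding's lemma, (5) applies to $\xi_i=\frac12\omega_ie_i(Y_i-u_i)-\frac18\omega_ie_i^2$. With probability at least $1-\eta$, it gives

$$2\sum\omega_ie_i(Y_i-u_i)\le\frac{\mathcal E}2+4\log\frac1\eta .$$

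If $|e_i|\le a$ then $\omega_i\le2\omega_i^\star$, and otherwise $\omega_i\le\omega_ie_i^2/a^2$. Thus $\Omega\le2\Omega^\star+\mathcal E/a^2$. Substituting and rearranging,

$$\mathcal E\le24(1+\Gamma(\tau))+2a^2\Omega^\star+16\log(1/\eta).\tag{13}$$

We now pass to the classification errors $\hat r_i=|u_i-s|\,|g_i-g^\star|(Z_i)$. If $|u_i-s|<a$, then $\hat r_i\le2a\omega_i^\star$. If $|u_i-s|\ge a$ and the witness errs, then

$$|e_i|=|u_i-s|+|\hat u_i(Z_i)-s|\ge a/\omega_i,$$

so $\hat r_i\le|e_i|\le\omega_ie_i^2/a$. Hence

$$\sum\hat r_i\le\mathcal E/a+2a\Omega^\star.\tag{14}$$

Finally, $\hat r_i\in[0,2]$ has conditional mean $r_i$, and $\omega_i^\star\in[0,1]$ has mean $\bar\omega$. We have $e^{-x/2}\le1-x/4$ on $[0,2]$ and $e^x\le1+2x$ on $[0,1]$. Two more applications of (5) give, with probability at least $1-2\eta$,

$$\sum r_i\le2\sum\hat r_i+4\log\frac1\eta,\qquad\Omega^\star\le2n\bar\omega+\log\frac1\eta .$$

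Together with (13), (14) and $a\le1$, these prove the proposition. ∎
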